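# Exact Bayesian Fairness Monitoring in Constant Time per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian fairness monitor watches one path of an unknown Markov chain and maintains a belief about its transition probabilities. The monitor of Henzinger, Karimi, Kueffner, and Mallik updates the posterior mean and variance of a fairness measure exactly, but it only bounds the posterior probability that the system is fair. We ask whether this probability can itself be updated exactly. We show that it can, for every property built from arithmetic, comparisons, and Boolean connectives. Our monitor is deterministic, and its number of arithmetic operations per observation does not grow with the path. For a property of size $n$ it uses $2^{O(n)}$ registers. We prove that $2^{\Omega(n)}$ registers are necessary, already for one linear inequality and even with arbitrary real registers. In contrast, no finite number of registers suffices for exact posterior quantiles. The main obstacle is that the recurrences satisfied by posterior probabilities have singularities, which a path may hit infinitely often. We show that a fixed amount of extra memory carries the monitor through all of them.

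## 1 Introduction

Runtime monitors can oversee a deployed decision-maker without a model of it. In the framework of Henzinger et al. [1], the system is a Markov chain with an unknown transition matrix $M$. Its bias is measured by a *probabilistic specification expression* (PSE), an arithmetic expression $\varphi$ in the entries of $M$ in which only monomials may be divisors. Their Bayesian monitor rests on one identity: each observation multiplies the posterior mean of a monomial by a simple function of the transition counts. This gives the posterior mean and variance of $\varphi(M)$ without numerical integration, and Chebyshev's inequality then gives an interval.

An auditor usually wants a different number, namely the posterior probability that a fairness requirement holds. Two moments can say little about it. Take two states and the uniform prior. After $t$ self-loops at state $1$, the probability of $M_{11}\le 1/2$ is $2^{-t-1}$, whereas Chebyshev's inequality certifies only about $4/t^2$. We therefore ask:

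> Can a register monitor maintain the exact posterior probability that the system is fair, and how many registers does it need?

We give three results.

1. **Probabilities can be monitored exactly** (Thms. 1 and 2). We extend PSEs with unrestricted division and comparisons. Every extended PSE of size $n$ with finite prior variance has a monitor that outputs its exact posterior mean on every path. The monitor has $2^{O(n)}$ rational registers and performs $2^{O(n^2)}$ arithmetic operations per observation. Posterior probabilities are the case of $\{0,1\}$-valued expressions.
2. **The exponential is necessary** (Thm. 3). There is a linear inequality in $k+1$ variables whose posterior probability needs $\Omega(2^k/k)$ registers. The bound is unconditional and allows arbitrary semialgebraic updates of real registers. For the mean and variance of the same linear expression, $O(k^2)$ registers suffice [1].
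3. **Quantiles cannot be monitored exactly** (Thm. 4). This holds already for the median of a single transition probability.

As in [1], time means the number of arithmetic operations. The proofs are collected in the appendix.

### 1.1 Motivating Examples

**The lending problem.** In the lending model of [1], $v_{gy}$ and $v_{\bar gy}$ are the probabilities that applicants from two groups receive a loan. A regulator may demand $0.8<v_{gy}/v_{\bar gy}<1.25$, together with a tolerance on equal opportunity, which involves products of the probabilities of consecutive edges. Our monitor reports the exact posterior probability that all these demands are met.

**Two consecutive edges.** Such products already show the difficulty. Take two states, the uniform prior, a rational $\kappa\in(0,1)$, and the path $1,2,1,2,\dots$. The posteriors of $M_{12}$ and $M_{21}$ are $\mathrm{Beta}(a,1)$ and $\mathrm{Beta}(b,1)$, where $a-b$ alternates between $0$ and $1$. The probability of $M_{12}M_{21}\le\kappa$ is

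$$p(a,b)=\frac{a\kappa^b-b\kappa^a}{a-b}\quad(a\ne b),\qquad p(a,a)=\kappa^a(1-a\ln\kappa).$$

It satisfies the recurrence

$$(b+1-a)\,p(a,b+1)=\kappa(b-a)\,p(a,b)+(b+1-b\kappa)\kappa^a .$$

At every second observation this recurrence reads $0=0$. Rearranging it does not help, because the values off the diagonal are rational and those on it are transcendental. A general construction must cope with unboundedly many such steps.

### 1.2 Related Work

The continuation [2] of [1] treats partial observation and time-uniform guarantees from the frequentist viewpoint. Register monitors were introduced in [3], and register lower bounds for discounted sums appear in [4].

Exact updates of posterior probabilities are known for special events. Cook [5] gave recurrences for comparing beta variables. Kaddaj et al. [6] maintain the probability that one of $k$ independent beta variables is the largest, with $O(k2^k)$ operations per observation. This is the closest result we know. Ours covers all semialgebraic events with rational coefficients and comes with a lower bound.

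It is classical that integrals of products of powers of polynomials satisfy finite systems of recurrences in the exponents [7, 8]. Matsubara-Heo and Telen [9] compute such systems for symbolic or generic exponents. Their genericity condition excludes integer exponents, which are the ones produced by counts. Tachibana et al. [10] evaluate normalizing constants of contingency tables by recurrences, along a route through the parameters that their algorithm chooses. A monitor cannot choose its route.

Our proofs borrow several tools. We find recurrences by the dimension count of Bernstein [7] and Lipshitz [11], and control their size with reverse-mode differentiation [12]. Perturbing a singular recurrence by a formal $\varepsilon$ is standard in one variable [13]. The principle that ultrametric rounding errors are governed by the composed map is used in $p$-adic computation [14]. What we add is a bound on the loss of precision that holds for all paths at once (Lem. 2), single-exponential bounds on the recurrences in terms of formula size (Lem. 1), and the lower bounds.

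## 2 Preliminaries

For a vector $z$, we write $|z|$ for its $\ell_1$-norm, $x^z=\prod_j x_j^{z_j}$, and $\Gamma(z)=\prod_j\Gamma(z_j)$. Inequalities between vectors are coordinatewise, and $e_j$ is the $j$-th unit vector. For a matrix $Z$ of Laurent series in $\varepsilon$, $[\varepsilon^k]Z$ is the coefficient of $\varepsilon^k$, and $\operatorname{ord}Z$ is the least $k$ for which it is nonzero.

### 2.1 Markov chains and priors

The state space is $Q=\{1,\dots,N\}$, and the initial state is fixed. As in [1], the prior is matrix beta: the rows of $M$ are independent, and row $i$ is Dirichlet with parameters $(\theta_{ij})_j$. We take the $\theta_{ij}$ positive and rational. After a path $\vec x$, the posterior has the same form, with each $\theta_{ij}$ increased by the number of transitions from $i$ to $j$.

### 2.2 Register monitors

A monitor with $\rho$ registers consists of an initial vector in $\mathbb R^\rho$, an update map $\mathbb R^\rho\to\mathbb R^\rho$ for each input symbol, and an output map $\mathbb R^\rho\to\mathbb R$. The maps must be restricted, since otherwise the output map could compute any integral from the counts.

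**Definition 1.** A monitor is *arithmetic* if its initial vector is rational, its updates are loop-free programs over $+,-,\times,\div,\le$ and rational constants, and its output is a fixed real linear combination of its registers. It is *semialgebraic* if its update and output maps are semialgebraic, with arbitrary real constants.

Arithmetic monitors are semialgebraic. They also fit the model of [1], since a rational number can be stored in a constant number of integer registers. Real coefficients in the output are unavoidable, as the term $\ln\kappa$ in Sec. 1.1 shows. Our upper bound uses arithmetic monitors, and our lower bounds hold for all semialgebraic ones.

## 3 Specifications and Problem Formulation

### 3.1 Extended Probabilistic Specification Expressions

An *extended PSE* is generated by

$$\varphi::=\kappa\in\mathbb Q\mid v_{ij}\mid\varphi+\varphi\mid\varphi-\varphi\mid\varphi\cdot\varphi\mid\varphi\div\varphi\mid[\varphi>0].$$

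The value $\varphi(M)$ is obtained by substituting $M_{ij}$ for $v_{ij}$. A *bracket* $[\varphi>0]$ is $1$ if the inequality holds and $0$ otherwise. The *size* is the number of nodes in the syntax tree. Conjunction is a product of brackets and negation is subtraction from $1$. Absolute values, minima, and maxima are also definable.

**Assumption 1.** Under the prior, division by zero has probability $0$, and $\mathbb E_\theta(\varphi(M)^2)<\infty$.

The second condition is automatic for Boolean properties.

### 3.2 The Monitoring Problem

**Problem 1 (Exact Bayesian monitor).** Given $(Q,\varphi,\theta)$ satisfying Assump. 1, construct a monitor whose output on every finite path $\vec x$ equals $\mathbb E_\theta(\varphi(M)\mid\vec x)$.

A solution also handles many non-conjugate priors. If the prior density is reweighted by a bounded nonnegative extended PSE $\eta$, then the posterior mean of $\varphi$ is the quotient of the outputs for $\eta\cdot\varphi$ and $\eta$.

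## 4 Exact Bayesian Monitoring

Fix $\varphi$ of size $n$, containing at least one variable. For each row mentioned in $\varphi$, introduce one *coordinate* for each of its variables in $\varphi$, and one for all its remaining edges together, if there are any. This gives $m\le 2n$ coordinates. Write $j\sim l$ if $j$ and $l$ belong to the same row.

From now on $\theta\in\mathbb Q^m$ denotes the prior parameters, summed within each coordinate, and $c\in\theta+\mathbb N^m$ denotes the posterior parameters. An observation either adds some $e_j$ to $c$ or leaves $c$ unchanged.

If the $x_j$ are independent $\mathrm{Gamma}(c_j)$ variables, then the ratios $v_j(x)=x_j/\sum_{l\sim j}x_l$ have the posterior law. Hence

$$\mathbb E_\theta(\varphi(M)\mid\vec x)=\frac{I_\varphi(c)}{\Gamma(c)},\qquad I_\varphi(s)=\int_{(0,\infty)^m}\varphi(v(x))\,x^{s-1}e^{-|x|}\,dx.\tag{1}$$

By Assump. 1 and the Cauchy–Schwarz inequality, the integral converges absolutely and is holomorphic on $\Omega=\{s\in\mathbb C^m:\operatorname{Re}s>\theta/2\}$.

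### 4.1 The Main Principle

**Recurrences.** Call the vectors $\pm e_1,\dots,\pm e_m$ *steps*. A *compatible system* of rank $r$ assigns to each step $e$ a matrix $A_e\in\mathbb Q(s)^{r\times r}$ such that, for all steps $e,f$,

$$A_f(s+e)A_e(s)=A_e(s+f)A_f(s),\qquad A_{-e}(s+e)A_e(s)=\mathrm{Id}.\tag{2}$$

It has *degree* $\Delta$ if there is a $q\neq0$ such that $q$ and all entries of all $qA_e$ are polynomials of degree at most $\Delta$.

**Lemma 1 (Small recurrences).** There is an integer $R=2^{O(n)}$ such that $I_\varphi$ is a sum of at most $2^n$ functions $I$, each holomorphic on $\Omega$ and with the following property. There are shifts $\beta_1=0,\beta_2,\dots,\beta_r\in\mathbb Z^m$ with $r\le R$ and $|\beta_l|\le R$, and a compatible system of rank $r$ and degree $\Delta=12mR^4$, such that the column vector $F(s)=(I(s+\beta_l))_{l\le r}$ satisfies

$$F(s+e)=A_e(s)F(s)\tag{3}$$

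as an identity of meromorphic functions for large $\operatorname{Re}s$. The shifts and matrices are computable from $\varphi$.

**Perturbation.** Fix one summand. We cannot apply (3) at a point $c$ with $q(c)=0$. So we choose $\nu\in\mathbb Z^m$ at which the top-degree homogeneous part of $q$ is nonzero, and we work at $c+\varepsilon\nu$ for a formal $\varepsilon$. For every $c$, the polynomial $q(c+\varepsilon\nu)$ is nonzero and has degree at most $\Delta$. Therefore

$$\operatorname{ord}A_e(c+\varepsilon\nu)\ge-\Delta,\qquad\text{and}\qquad\operatorname{ord}A_e(c+\varepsilon\nu)\ge0\ \text{ if }q(c)\ne0.\tag{4}$$

For $a,b\in\theta+\mathbb Z^m$, take any lattice walk from $a$ to $b$. Let $\Pi(a,b)$ be the product of the matrices $A_e(c+\varepsilon\nu)$ over its steps $c\to c+e$, with later steps on the left. By (2), the product does not depend on the walk, and $\Pi(b,b')\Pi(a,b)=\Pi(a,b')$.

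**Bounding memory.** Each singular step can cost $\Delta$ powers of $\varepsilon$. It thus seems that a path with $t$ singular steps requires about $t\Delta$ stored coefficients. However, any two points are joined by a detour with few singular steps. Since $\Pi$ does not depend on the walk, all but boundedly many poles along the observed path must cancel.

**Lemma 2 (Detours).** Let $K=3m\Delta^2$. Then $\operatorname{ord}\Pi(a,b)\ge-K$ for all $a,b\in\theta+\mathbb Z^m$.

The monitor never follows a detour. The lemma serves to show that discarded terms can never return to affect the output. Let $\lfloor Z\rfloor$ denote $Z$ with all powers of $\varepsilon$ above $\varepsilon^K$ deleted.

**Lemma 3 (Truncation).** Let $c^*,c_0,c_1,\dots\in\theta+\mathbb Z^m$. Define $Z_0=\lfloor\Pi(c^*,c_0)\rfloor$ and $Z_{t+1}=\lfloor\Pi(c_t,c_{t+1})Z_t\rfloor$. Then, for every $t$,

$$\operatorname{ord}\big(Z_t-\Pi(c^*,c_t)\big)\ge1,$$

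and $Z_t$ contains only the powers $\varepsilon^{-K},\dots,\varepsilon^K$.

### 4.2 Implementation of the Exact Monitor

Let $c^*=\theta+(R,\dots,R)$. For each summand $I$ of Lem. 1, define the constants

$$\gamma_{kl}=[\varepsilon^k]\,I(c^*+\beta_l+\varepsilon\nu)\big/\Gamma(\theta)\qquad(0\le k\le K,\ 1\le l\le r).$$

These finitely many integrals do not depend on the path. The monitor stores $c$, the previous state, and the coefficients of one matrix $Z$ per summand.

**Algorithm 1** (`ExactBayesMonitor`).

*Init*$(\sigma)$:

1. Set $c\gets\theta$ and store $\sigma$.
2. For each summand, set $Z\gets\lfloor\Pi(c^*,\theta)\rfloor$.

*Next*$(\sigma')$:

1. If the edge $(\sigma,\sigma')$ belongs to a coordinate $j$, set $Z\gets\lfloor A_{e_j}(c+\varepsilon\nu)\,Z\rfloor/c_j$ for each summand, and then set $c\gets c+e_j$.
2. Set $\sigma\gets\sigma'$.

*Output*: the sum, over all summands, of $\displaystyle\sum_{k=0}^K\sum_{l=1}^r\gamma_{kl}\,[\varepsilon^{-k}]Z_{1l}$.

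**Theorem 1 (Correctness).** Under Assump. 1, Alg. 1 is an arithmetic monitor that solves Prob. 1.

**Theorem 2 (Computational resources).** For an extended PSE of size $n$, Alg. 1 uses $2^{O(n)}$ registers and $2^{O(n^2)}$ arithmetic operations per observation. Both bounds are independent of the path, the prior, and the number of states.

The bit lengths of the registers grow with the path. So does that of the exact answer, which is $2^{-t-1}$ in the first example of Sec. 1.

## 5 Lower Bounds

Both lower bounds use a path that stays in one state. On such a path, a monitor with few registers forces an algebraic relation among its outputs.

**Lemma 4 (Dependent outputs).** Suppose a semialgebraic monitor with $\rho$ registers outputs $y_t$ after $t$ self-loops at state $1$. For any $j_0,\dots,j_\rho\in\mathbb N$, there is a nonzero real polynomial $P$ with $P(y_{t+j_0},\dots,y_{t+j_\rho})=0$ for all $t$.

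**Theorem 3 (Exponentially many registers).** Let $k\ge2$ and $N=k+1$, let the prior be uniform, and let

$$\varphi_k=\Big[\,v_{11}-\sum_{i=1}^k2^{-i}\,v_{i+1,1}>0\,\Big].$$

Every semialgebraic monitor that solves Prob. 1 for $\varphi_k$ has at least as many registers as there are primes below $2^k$. This number is $\Omega(2^k/k)$.

Since $\varphi_k$ has size $O(k)$, the worst-case register complexity of Prob. 1 is $2^{\Theta(n)}$, for arithmetic and semialgebraic monitors alike.

By Thm. 1, the posterior distribution function of a PSE can be monitored at any fixed finite set of thresholds. This yields credible intervals rounded outward to that set. The rounding cannot be avoided.

**Theorem 4 (No exact quantiles).** Let $N=2$, let the prior be uniform, and fix $\alpha\in(0,1)$. No semialgebraic monitor outputs the posterior $\alpha$-quantile of $M_{11}$ on every path.

## 6 Conclusion

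Exact incremental Bayesian monitoring extends from Laurent polynomials to all extended PSEs of finite prior variance, and in particular to the probability that a system is fair. It costs $2^{\Theta(n)}$ registers in the worst case, and it does not extend to quantiles.

We have not implemented the monitor, and the constants in the general construction are large. Lems. 2 and 3 apply to any compatible system, so smaller systems found by computer algebra [9] can replace those of Lem. 1. We leave open whether the update time can be reduced to $2^{O(n)}$, and whether the updates have a numerically stable floating-point version.

## A Appendices

### A.1 Additional Technical Preliminaries

We use three published facts.

- **Bézout's inequality** [15]. Every irreducible component of the common zero set of $L$ complex polynomials of degree at most $2$ has degree at most $2^L$.
- **Chardin's bound** [16]. On an irreducible affine variety $V$ of dimension $m$, the polynomials of degree at most $k$ span a space of functions of dimension at most $\deg V\cdot\binom{k+m}{m}$.
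- **Semialgebraic dimension** [17, Sec. 2.8]. The image of $\mathbb R^\rho$ under a semialgebraic map has dimension at most $\rho$, and so does its Zariski closure.

### A.2 Proof of Lemma 1

**Step 1: removing brackets.** Fix an assignment $b$ of values in $\{0,1\}$ to the brackets of $\varphi$. Cut the syntax tree at each bracket and replace the bracket by its assigned value. This gives a forest of bracket-free expressions with $n$ nodes. Its roots are the top expression $\psi$ and the arguments $f_1,f_2,\dots$ of the brackets.

Let $S_b$ be the set of $x\in(0,\infty)^m$ where the forest is defined and $[f_i>0]=b_i$ for all $i$. By induction from the leaves, $S_b$ is exactly the set where $\varphi$ is defined and its brackets take the values $b$. So the sets $S_b$ partition $(0,\infty)^m$ up to a null set, and $\varphi=\psi$ on $S_b$.

Discard $b$ if $S_b$ is null. Otherwise no divisor vanishes identically, so each node $u$ computes a rational function $g_u\in\mathbb Q(x)$. We now remove the nodes that vanish identically.

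- If $\psi\equiv0$, discard $b$.
- If $f_i\equiv0$, delete its tree, which imposes no condition.
- In the remaining trees, a maximal identically zero subexpression must be an operand of $+$ or $-$. Replace $g\pm0$ and $0+g$ by $g$, and $0-g$ by $(-1)\cdot g$.

The forest still has at most $n$ nodes. Let $S$ be the open set where all its nodes are defined and nonzero, and each remaining $f_i$ has the sign prescribed by $b_i$. It differs from $S_b$ by a null set. Hence $I_\varphi$ is a sum of at most $2^n$ integrals

$$I(s)=\int_S\psi\,x^{s-1}e^{-|x|}\,dx .$$

Each is holomorphic on $\Omega$, because $|\psi\mathbf 1_S|\le|\varphi|$ almost everywhere. Fix one of them. Whenever the construction below shows that $I\equiv0$, we drop this summand.

**Step 2: a small space closed under differentiation.** Define $\bar g_u$ from the roots downward. At a root, $\bar g_u=1$. For a child $u$ of a node $p$, let

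$$\bar g_u=\begin{cases}\pm\bar g_p&\text{if $p$ is a sum or difference,}\\ \pm\bar g_p\,g_p/g_u&\text{if $p$ is a product or quotient,}\end{cases}$$

with the minus sign exactly for subtrahends and divisors. Also put

$$\hat g_u=\frac1{1+g_u^4},\qquad\omega=\prod_u g_u^2\,\hat g_u .$$

The *generators* are the functions $x_j^{\pm1}$, $v_j$, $g_u^{\pm1}$, $\bar g_u^{\pm1}$, and $\hat g_u$. Let $\mathcal P_k$ be the $\mathbb Q$-span of all products of at most $k$ generators, and let $D_j=x_j\,\partial/\partial x_j$. We claim that, for some $L=O(n)$,

$$\dim\mathcal P_k\le2^L\binom{k+m}{m},\qquad\text{and}\qquad D_jg/g\in\mathcal P_6\ \text{ for every generator }g.\tag{5}$$

For the first claim, note that a straight-line program with $L=O(n)$ instructions computes all generators from $x$. Each instruction gives an equation of degree at most $2$, where $z=z'/z''$ is written as $zz''=z'$. The closure $V\subseteq\mathbb C^{m+L}$ of the graph of the program is irreducible of dimension $m$. On the Zariski-open set where the divisors are nonzero, the equations define exactly this graph. So $V$ is a component of their zero set, and $\deg V\le2^L$. Chardin's bound gives the claim, since elements of $\mathbb Q(x)$ that are independent over $\mathbb Q$ remain so over $\mathbb C$.

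For the second claim, $D_jx_l/x_l$ is constant, and

$$D_jv_l/v_l=\mathbf 1_{j=l}-\mathbf 1_{j\sim l}\,v_j\in\mathcal P_1 .$$

If $p$ has children $u,u'$, then $\bar g_pD_jg_p=\bar g_uD_jg_u+\bar g_{u'}D_jg_{u'}$. By induction,

$$\frac{D_jg_u}{g_u}=g_u^{-1}\,\bar g_u^{-1}\sum_{\ell}\bar g_\ell\,D_jg_\ell\in\mathcal P_5,$$

where $\ell$ ranges over the leaves of the subtree at $u$, for which $D_jg_\ell\in\mathcal P_2$. Each $\bar g_u$ is, up to sign, a product of integer powers of node values, so $D_j\bar g_u/\bar g_u\in\mathcal P_5$. Next, $D_j\hat g_u/\hat g_u=-4(1-\hat g_u)\,D_jg_u/g_u\in\mathcal P_6$. Inverting a generator only changes the sign of its logarithmic derivative. This proves (5).

It follows that $D_j\mathcal P_k\subseteq\mathcal P_{k+6}$ and $D_j\omega/\omega\in\mathcal P_6$.

**Step 3: integration by parts.** For a parameter $\lambda$ and $h\in\mathcal P_k[\lambda]$, define

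$$J_\lambda(h;s)=\int_Sh\,\psi\,\omega^\lambda x^{s-1}e^{-|x|}\,dx,\qquad T_jh=x_jh-D_jh-h\Big(\frac{D_j\psi}\psi+\lambda\frac{D_j\omega}\omega\Big).$$

By Step 2, $T_j$ maps $\mathcal P_k[\lambda]$ into $\mathcal P_{k+6}[\lambda]$. We claim that, for all sufficiently large real $\lambda$ and $s$,

$$J_\lambda(T_jh;s)=s_j\,J_\lambda(h;s).\tag{6}$$

On $S$ we have $0<\omega\le\min(1,g_u^2,g_u^{-2})$ for every node $u$. Hence each element of $\mathcal P_k$ is bounded on $S$ by $C\omega^{-C}\prod_l(x_l+1/x_l)^C$ for some constant $C$. Both integrals in (6) therefore converge absolutely for large $\lambda$ and $s$.

Put $\Phi=x_j\,h\,\psi\,\omega^\lambda x^{s-1}e^{-|x|}$. Differentiation gives

$$\partial\Phi/\partial x_j=(s_jh-T_jh)\,\psi\,\omega^\lambda x^{s-1}e^{-|x|}.$$

A line parallel to the $j$-th axis meets $S$ in open intervals. We check that $\Phi\to0$ at their endpoints. At $x_j=0$ and $x_j=\infty$, this follows from the factor $x_j^{s_j}e^{-x_j}$. At any other endpoint some node is zero or undefined, since otherwise continuity of the signs would put the endpoint in $S$. A lowest such node $u$ has defined and nonzero descendants. So $g_u$ is continuous at the endpoint and vanishes there. Thus $\omega\le g_u^2\to0$, and $\Phi\to0$ for large $\lambda$. Fubini's theorem now gives (6).

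**Step 4: counting relations.** Let $R=2^L7^m$ and $T^\alpha=T_1^{\alpha_1}\cdots T_m^{\alpha_m}$. For $\alpha\in\mathbb N^m$ and $\beta\in\mathbb Z^m$ with $|\alpha|,|\beta|\le R$, we have $T^\alpha x^\beta\in\mathcal P_{7R}[\lambda]$. Consider any identity

$$\sum_{|\alpha|,|\beta|\le R}a_{\alpha\beta}(\lambda)\,T^\alpha x^\beta=0,\qquad a_{\alpha\beta}\in\mathbb Q[\lambda].$$

We call the family of polynomials $p_\beta(s)=\sum_\alpha a_{\alpha\beta}(0)s^\alpha$ a *formal relation*. Its *support* is the set of $\beta$ with $p_\beta\neq0$.

By (6), $\sum a_{\alpha\beta}(\lambda)\,s^\alpha J_\lambda(1;s+\beta)=0$ for large real $\lambda$ and $s$. Since $0<\omega\le1$, the left side is holomorphic in $\operatorname{Re}\lambda>0$, so it vanishes there. Let $\lambda\downarrow0$. Dominated convergence gives

$$\sum_\beta p_\beta(s)\,I(s+\beta)=0\tag{7}$$

for large real $s$, and hence, by the identity theorem, for large $\operatorname{Re}s$.

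*Any set of $R+1$ shifts of norm at most $R$ contains the support of a nonzero formal relation.* Indeed, these shifts give $(R+1)\binom{R+m}m$ elements $T^\alpha x^\beta$, whereas by (5)

$$\dim\mathcal P_{7R}\le2^L\binom{7R+m}m\le R\binom{R+m}m .$$

So these elements are linearly dependent over $\mathbb Q(\lambda)$. Clear denominators and divide by the largest common power of $\lambda$. Some coefficient is then nonzero at $\lambda=0$.

**Step 5: a closed system.** Call a set of shifts *free* if it contains the support of no nonzero formal relation. If $\{0\}$ is not free, then $I\equiv0$ by (7). Otherwise start from $B=\{0\}$ and add lattice neighbours of $B$ as long as it stays free. A connected set of $R+1$ points containing $0$ has all norms at most $R$. By Step 4, the process therefore stops with $|B|\le R$.

For every neighbour $\beta'\notin B$, some nonzero formal relation is supported in $B\cup\{\beta'\}$. It has $p_{\beta'}\ne0$ because $B$ is free. Solving (7) for $I(s+\beta')$, we obtain matrices $\tilde A_e$ with

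$$\tilde F(s+e)=\tilde A_e(s)\tilde F(s),\qquad\tilde F(s)=(I(s+\beta))_{\beta\in B}.$$

Say that a matrix has degree at most $d$ if it is a polynomial matrix divided by one polynomial, all of degree at most $d$. Under sums and products these degree bounds add. Each row of $\tilde A_e$ has degree at most $R$, so $\tilde A_e$ has degree at most $R^2$.

**Step 6: making the system compatible.** The matrices $\tilde A_e$ need not satisfy (2), so we pass to a quotient. For row vectors $\xi\in\mathbb Q(s)^B$, put $\tau_e\xi=\xi(s+e)\tilde A_e(s)$. The map $\tau_e$ is additive, and for $a\in\mathbb Q(s)$ it satisfies

$$\tau_e(a\xi)=a(s+e)\,\tau_e\xi,\qquad\big((\tau_e\xi)\tilde F\big)(s)=(\xi\tilde F)(s+e).\tag{8}$$

Let $W_0$ be the $\mathbb Q(s)$-span of the vectors $(\tau_e\tau_f-\tau_f\tau_e)\xi$ and $(\tau_e\tau_{-e}-1)\xi$, over all steps $e,f$ and unit vectors $\xi$. These vectors have degree at most $4R^2$. By (8), $W_0$ contains the same expressions for arbitrary $\xi$, and $W_0\tilde F=0$.

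Let $W_{i+1}=W_i+\sum_e\tau_eW_i$. This increasing chain of subspaces is constant from its first repetition on, so $W=W_R$ is invariant under every $\tau_e$. It satisfies $W\tilde F=0$. It is spanned by vectors of degree at most $(R+4)R^2\le5R^3$. On the quotient $\mathbb Q(s)^B/W$, the maps $\tau_e$ commute, and $\tau_{-e}$ inverts $\tau_e$.

If the unit vector indexed by $0$ lies in $W$, then $I\equiv0$. Otherwise choose a basis of the quotient consisting of unit vectors, indexed by $\beta_1=0,\beta_2,\dots,\beta_r$. Let row $l$ of $A_e$ express the image under $\tau_e$ of the $l$-th basis vector in this basis. Then (2) holds by construction, and (3) holds because $W\tilde F=0$.

To express a vector in this basis, we invert one polynomial matrix. Its rows are the chosen unit vectors and a basis of $W$ taken from the spanning vectors above, with denominators cleared. This matrix has size at most $R$ and degree at most $5R^3$. By Cramer's rule, each $A_e$ has degree at most $R^2+5R^4\le6R^4$. Taking $q$ to be the product of the $2m$ denominators gives $\Delta=12mR^4$.

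Finally, the construction is effective. Whether $S_b$ is null is decidable in the theory of the reals. The formal relations arise by setting $\lambda=0$ in the kernel of an explicit matrix over $\mathbb Q[\lambda]$. The rest is linear algebra over $\mathbb Q$ and $\mathbb Q(s)$. ∎

### A.3 Exact Monitor: Detailed Proofs

**Proof of Lem. 2.** For $0\le j\le m$, define the corner $a^{(j)}=(b_1,\dots,b_j,a_{j+1},\dots,a_m)$, so that $a^{(0)}=a$ and $a^{(m)}=b$. The polynomial

$$G(z)=\prod_{j=0}^{m-1}q(a^{(j)}+z)$$

is nonzero and has degree at most $m\Delta$. By Newton interpolation, a polynomial of degree at most $d$ is determined by its values on $\{z\in\mathbb N^m:|z|\le d\}$. Hence $G(z)\ne0$ for some $z\in\mathbb N^m$ with $|z|\le m\Delta$.

Call a step *singular* if it starts at a zero of $q$. We walk from $a$ to $b$ in three stages.

1. Go from $a$ to $a+z$ in at most $m\Delta$ steps.
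2. For $j=1,\dots,m$, go straight from $a^{(j-1)}+z$ to $a^{(j)}+z$. Since $q(a^{(j-1)}+z)\ne0$, the restriction of $q$ to this line is a nonzero polynomial. So at most $\Delta$ steps of the segment are singular.
3. Go from $b+z$ to $b$ in at most $m\Delta$ steps.

At most $3m\Delta$ steps of this walk are singular. By (4), $\operatorname{ord}\Pi(a,b)\ge-3m\Delta^2$. ∎

**Proof of Lem. 3.** Let $E_i$ be the part deleted when $Z_i$ is formed, so that $\operatorname{ord}E_i\ge K+1$. By induction on $t$,

$$Z_t=\Pi(c^*,c_t)-\sum_{i=0}^t\Pi(c_i,c_t)\,E_i .$$

By Lem. 2, each term of the sum has order at least $1$. So does the sum, however many terms it has. Lem. 2 also gives $\operatorname{ord}\Pi(c^*,c_t)\ge-K$, and therefore $\operatorname{ord}Z_t\ge-K$. ∎

**Proof of Thm. 1.** Fix a summand $I$. Let $c$ be the current parameter vector, and put $z=c-c^*$. Iterating (3) along a walk from $0$ to $z$ gives

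$$I(s+z)=\big(A_z(s)F(s)\big)_1$$

for large $\operatorname{Re}s$, where $A_z$ is the product of the shifted step matrices.

Clear denominators by multiplying with a product of shifts of $q$. Both sides are then holomorphic on the convex open set where $s+z$ and all $s+\beta_l$ lie in $\Omega$, so they agree on that set. The set contains $c^*$, because $c\ge\theta$ and $c^*+\beta_l\ge\theta$. No shift of $q$ vanishes identically on the line $s=c^*+\varepsilon\nu$. Restricting to this line gives the identity of Laurent series

$$I(c+\varepsilon\nu)=\big(\Pi(c^*,c)\,F(c^*+\varepsilon\nu)\big)_1 .$$

Apply Lem. 3 to the successive parameter vectors of the monitor, the current one being the $t$-th. The vector $F(c^*+\varepsilon\nu)$ is a power series, so replacing $\Pi(c^*,c)$ by $Z_t$ does not change the constant term. Hence

$$I(c)=\Gamma(\theta)\sum_{k=0}^K\sum_{l=1}^r\gamma_{kl}\,[\varepsilon^{-k}](Z_t)_{1l}.$$

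Truncation commutes with division by a scalar, and $\Gamma(c+e_j)=c_j\Gamma(c)$. So the stored matrix is $Z=Z_t\,\Gamma(\theta)/\Gamma(c)$, and the summand contributes $I(c)/\Gamma(c)$ to the output. By (1), the total is the posterior mean.

It remains to check that the monitor is arithmetic. All stored coefficients are rational, and the output is linear in them. Since $\operatorname{ord}Z\ge-K$, an update needs the expansion of $A_{e_j}(c+\varepsilon\nu)$ only up to $\varepsilon^{2K}$. This expansion is computed by finding the first nonzero coefficient of $q(c+\varepsilon\nu)$, with at most $\Delta+1$ zero tests, and then dividing power series to a bounded order. So the update is a fixed loop-free program. ∎

**Proof of Thm. 2.** The monitor stores the previous state, the $m$ entries of $c$, and $r^2(2K+1)$ coefficients for each of at most $2^n$ summands. Since $r$, $\Delta$, and $K$ are $2^{O(n)}$, the total is $2^{O(n)}$.

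For each summand, an update evaluates $r^2+1$ polynomials at $c+\varepsilon\nu$. Each has at most $(\Delta+1)^m=2^{O(n^2)}$ monomials, and each monomial costs a number of operations polynomial in $\Delta$. The remaining work is polynomial in $r$ and $K$. ∎

### A.4 Lower Bounds: Detailed Proofs

**Proof of Lem. 4.** Let $U$ be the update map for the symbol $1$, and let $O$ be the output map. Every tuple $(y_{t+j_0},\dots,y_{t+j_\rho})$ lies in the image of the semialgebraic map

$$(O\circ U^{j_0},\dots,O\circ U^{j_\rho}):\mathbb R^\rho\to\mathbb R^{\rho+1}.$$

The Zariski closure of this image has dimension at most $\rho$, so a nonzero polynomial vanishes on it. ∎

**Proof of Thm. 3.** After $t$ self-loops at state $1$, the variable $M_{11}$ has density $C(t)\,z^t(1-z)^{k-1}$ on $[0,1]$, where $C(t)=(t+k)!/(t!\,(k-1)!)$ is a polynomial in $t$. The variables $M_{i+1,1}$ are $\mathrm{Beta}(1,k)$, and all these variables are independent. Put $Y=\sum_{i=1}^k2^{-i}M_{i+1,1}$. The required output is $y_t=\mathbb P(M_{11}>Y)$.

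*The form of $y_t$.* The density of $2^{-i}M_{i+1,1}$ is $f_i(z)(\mathbf 1_{z>0}-\mathbf 1_{z>2^{-i}})$ for a nonzero polynomial $f_i$. For nonzero polynomials $f$ and $g$, the convolution of $f\mathbf 1_{z>a}$ and $g\mathbf 1_{z>a'}$ is a polynomial times $\mathbf 1_{z>a+a'}$. This polynomial is nonzero, as one sees from the lowest-order terms of $f$ at $a$ and of $g$ at $a'$.

Convolve the $k$ densities with each other and with $\mathbf 1_{z>0}$. The subset sums of $2^{-1},\dots,2^{-k}$ are distinct, so

$$\mathbb P(Y\le z)=\sum_bp_b(z)\,\mathbf 1_{z>b},\qquad b\in\{j/2^k:0\le j<2^k\},$$

where every polynomial $p_b$ is nonzero. Write $p_b(z)(1-z)^{k-1}=\sum_lp_{bl}z^l$ and integrate against $C(t)z^t$ over $[b,1]$. This gives

$$y_t=a(t)+\sum_{b\ne0}a_b(t)\,b^t,\qquad a_b(t)=-C(t)\sum_l\frac{p_{bl}\,b^{l+1}}{t+l+1},$$

with $a\in\mathbb R(t)$. Each $a_b$ is nonzero, by uniqueness of partial fractions.

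*Independence.* Let $h$ be the number of primes $p<2^k$. Distinct monomials in the sequences $t$ and $p^t$ have distinct growth rates. So no nonzero polynomial in these sequences vanishes for infinitely many $t$. If we identify sequences that agree for large $t$, they generate a field $\mathcal L$ of transcendence degree $h+1$ over $\mathbb R$. This field contains every $b^t$ with $b\neq0$, and hence every shift $y_{t+j}$.

Let $d=2^k-1$, and consider the $d\times d$ matrix with entries $a_b(t+j)\,b^j$, for $0\le j<d$ and $b\ne0$. After dividing column $b$ by $a_b(t)$, it tends to a nonsingular Vandermonde matrix as $t\to\infty$. It is therefore invertible over $\mathbb R(t)$.

Consequently the field $\mathbb R(t,y_t,\dots,y_{t+d-1})$ contains every $b^t$ with $b\ne 0$. It then contains every $p^t=(p/2^k)^t/(1/2^k)^t$, so it equals $\mathcal L$. Thus some $h$ of the shifts $y_{t+j}$ are algebraically independent over $\mathbb R$, and Lem. 4 gives $\rho\ge h$. Chebyshev's estimate for the number of primes gives $h=\Omega(2^k/k)$. ∎

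**Proof of Thm. 4.** After $t$ self-loops at state $1$, the posterior of $M_{11}$ is $\mathrm{Beta}(t+1,1)$. Its $\alpha$-quantile is $y_t=\alpha^{1/(t+1)}$. Put $\eta_j(z)=\exp\big(\ln\alpha/(z+1+j)\big)$, so that $\eta_j(t)=y_{t+j}$.

Suppose a monitor with $\rho$ registers exists. By Lem. 4, there is a nonzero polynomial $P$ such that $P(\eta_0,\dots,\eta_\rho)$ vanishes on $\mathbb N$. This function is holomorphic on the Riemann sphere minus $\{-1,\dots,-\rho-1\}$, and its zeros accumulate at $\infty$. So it vanishes identically.

Among the nonzero polynomials with $P(\eta)\equiv0$, choose one with the fewest variables. Let $\eta_j$ be a variable that occurs in it, and write $P(\eta)=\sum_{i=0}^dP_i(\eta)\,\eta_j^i$, where $d\ge1$, $P_d\ne0$, and no $P_i$ involves $\eta_j$. By minimality, $P_d(\eta)\not\equiv0$.

All the functions $P_i(\eta)$ are holomorphic at $z_0=-1-j$, so $P_d(\eta)$ vanishes there to at most finite order. As $z$ increases to $z_0$ along the real axis, $\eta_j(z)$ grows faster than every power of $1/|z-z_0|$. The term with $i=d$ therefore dominates the others, which contradicts $P(\eta)\equiv0$. ∎
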